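\documentclass[letterpaper,10pt,conference,twocolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\SO}{\mathbb{SO}(3)}
\newcommand{\avg}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title{\LARGE\bf Speed Limits and the Need for Anticipation\\ in Pose-Inertial Observers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lopez's pose-inertial observer estimates position, velocity, and accelerometer bias with gains that contain angular velocity and angular acceleration.
We ask what these anticipation terms achieve when the rotation is known.
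For a five-parameter family of observers that are stable at rest, including that design and the usual constant-gain design, we find the exact angular speed below which every rotation gives convergence.
Below this limit the error contracts in a common metric, and at a finite limit a steady spin or a coning motion prevents convergence.
Both existing designs have finite limits, which we give in closed form.
We then consider all observers that correct a copy of the model through a finite-dimensional linear filter of the position error.
If the coefficients are continuous functions of the current attitude, convergence fails on some periodic rotation.
If they are continuous functions of the current attitude and angular velocity, convergence on all periodic rotations is possible, but it forces a decay rate of $O(1/\rho)$ on some steady spin of each large speed $\rho$.
This order is attained.
\end{abstract}

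\section{INTRODUCTION}
\label{sec:intro}

Observers with explicit gains are an inexpensive way to combine pose measurements with an inertial measurement unit (IMU).
Once attitude is known, the remaining problem is linear.
It is not time-invariant, since the accelerometer bias is fixed in the body while position is measured in the world.
The hierarchical observer of Lopez \cite{lopez} responds by placing the angular velocity $\omega$ and its derivative $\dot\omega$ in the gain.
These are called \emph{anticipation terms} in \cite{lopez}, where they are described as necessary for contraction.
Yet an IMU does not measure $\dot\omega$, and the version of the observer used in LiDAR-inertial odometry \cite{dlio} omits the terms altogether.
It is natural to ask how fast a vehicle may turn with and without them, and whether a different choice of gain could make them unnecessary.

The closest result is due to Shanbhag and Chang \cite{shanbhag}.
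They give sufficient conditions for the constant-gain observer to converge under a known bound on $\|\omega\|$.
When no bound is known they integrate a Riccati equation, and they leave a constant-gain design for that case open.
Two other lines of work are relevant.
In adaptive control, gradient laws can be destabilized by a rapidly varying regressor when the error model is not positive real \cite{anderson}, and the classical remedies filter the regressor \cite{annaswamy}.
Those instability results concern particular update laws.
In robust control, the $(D,G)$-scaling test is exact for a suitable class of time-varying operators \cite{meinsma}.
We use a multiplier of that type, but an exact speed limit requires the destabilizing operator to come from an actual rotation in three dimensions.

This work makes three contributions, each for known attitude and angular velocity.
First, Theorem~\ref{thm:limit} gives the exact speed limit, over all time-varying rotations, of every observer with Hurwitz scalar gains in a family containing the translation observer of \cite{lopez} and the constant-gain observer of \cite{dlio,shanbhag}.
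Coning can be strictly worse than every steady spin.
The limit for \cite{lopez} is finite, so the translation theorems of that paper need an additional hypothesis.
Second, Theorem~\ref{thm:velocity} shows that no linear correction of any finite order, with coefficients depending continuously on the current attitude alone, converges on all periodic rotations.
Third, Theorem~\ref{thm:acceleration} shows that if the coefficients may also depend continuously on the current $\omega$, then convergence on all periodic rotations is incompatible with a speed-independent decay rate.
Its bound has the optimal order.
The last two theorems make precise the necessity asserted in \cite{lopez}.

\textit{Notation:}
The nonnegative reals are $\R_+$, $I$ is the $3\times3$ identity, $\otimes$ is the Kronecker product, and $D=d/dt$.
Norms are Euclidean or induced.
For $a\in\R^3$, $[a]_\times$ is the matrix of $c\mapsto a\times c$.

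\section{PROBLEM FORMULATION \& BACKGROUND}
\label{sec:formulation}

A \emph{motion} is a smooth curve $R:\R_+\to\SO$.
We write $\dot R=R\Omega=WR$, where $\Omega=[\omega]_\times$, $W=[w]_\times$, and $w=R\omega$.
The \emph{speed} of the motion is $\sup_t\|\omega(t)\|$.
A motion is a \emph{steady spin} if $w$ is constant.
It is a \emph{coning motion} if $w$ rotates at a constant rate about a fixed axis, which includes steady spins.

Position $p$, velocity $v$, and accelerometer bias $b$ obey
\begin{equation}
\label{eq:system}
\dot p=v,\qquad \dot v=R(a_m-b)-g,\qquad \dot b=0,
\end{equation}
where $a_m$ is the accelerometer output, $g$ is gravity, and $p$ is measured.
Let $x=(p,v,b)$ and $x_e=x-\hat x=(p_e,v_e,b_e)$.
The rotation is treated as known, except in Corollary~\ref{cor:hierarchy}.

We first study the observers
\begin{equation}
\label{eq:family}
\begin{aligned}
\dot{\hat p}&=\hat v+k_3p_e\\
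\dot{\hat v}&=R(a_m-\hat b)-g+(k_2I+\alpha W)p_e\\
\dot{\hat b}&=-[k_1I+\kappa\Omega+\alpha(\Omega^2-\dot\Omega)]R^\top p_e,
\end{aligned}
\end{equation}
with anticipation weights $\alpha,\kappa\in\R$.
The choice $(\alpha,\kappa)=(k_3,k_2)$ is the observer of \cite[Thm.~3]{lopez} with the scalar gains derived there.
The choice $(0,0)$ is the constant-gain observer of \cite{shanbhag} and the continuous-time form of the update in \cite{dlio}.
We always assume stability at rest, i.e., that
\[
\chi(s)=s^3+k_3s^2+k_2s+k_1
\]
is Hurwitz.
Equivalently, all $k_i>0$ and $\Delta\triangleq k_2k_3-k_1>0$.

The necessity results concern a class with no prescribed gain structure.

\begin{definition}
\label{def:scheduled}
A \emph{scheduled observer} is a system
\begin{equation}
\label{eq:scheduled}
\begin{aligned}
\dot{\hat x}&=\big(\hat v,\;R(a_m-\hat b)-g,\;0\big)+Lp_e+H\zeta\\
\dot\zeta&=Gp_e+J\zeta,
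\end{aligned}
\end{equation}
where $\zeta$ has any finite dimension, possibly zero, and the matrices $L,H,G,J$ are continuous functions of $(R,\omega)\in\SO\times\R^3$.
It is \emph{universal} if $(x_e,\zeta)\to0$ from every initial condition on every periodic motion.
Its \emph{decay rate} on a motion of period $T$ is $-T^{-1}\ln\varrho$, where $\varrho$ is the spectral radius of the transition matrix of $(x_e,\zeta)$ over one period.
\end{definition}

Constant motions count as periodic.
The coefficients may grow arbitrarily fast with $\omega$, and universality asks for no uniformity across motions.

Finally, a linear system $\dot\xi=A(t)\xi$ is \emph{contracting} with rate $\lambda>0$ in a constant metric $M\succ0$ if $A^\top M+MA\preceq-2\lambda M$ for all $t$ \cite{lohmiller}.
Its solutions then decay exponentially with rate $\lambda$.

\section{SPEED LIMITS AND ANTICIPATION}
\label{sec:main}

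\subsection{Overview}

We first write the error of \eqref{eq:family} as a third-order system in feedback with a cross product.
The associated frequency condition is a cubic inequality, which can be tight only at zero and at one other frequency.
Three dimensions provide an axis for the first and a plane for the second, and this makes the condition exact.
We then show that every universal observer has a linear functional of the error whose response is bounded uniformly over all rotations.
Both necessity theorems follow from that bound.

\subsection{Exact Speed Limit}
\label{sub:limit}

\begin{lemma}
\label{lem:error}
Let $n(s)=s^2+(k_3-\alpha)s+k_2-\kappa$.
The error dynamics of \eqref{eq:family} are equivalent to
\begin{equation}
\label{eq:error}
\chi(D)p_e=w(t)\times n(D)p_e.
\end{equation}
The linear map $x_e\mapsto\xi\triangleq(p_e,\dot p_e,\ddot p_e)$ and its inverse are uniformly bounded on every motion of finite speed.
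\end{lemma}

\begin{proof}
Put $\beta=Rb_e$.
Since $W=R\Omega R^\top$ and $\dot W=R\dot\Omega R^\top$, the error equations are
\begin{align*}
v_e&=\dot p_e+k_3p_e,\\
-\beta&=\ddot p_e+k_3\dot p_e+(k_2I+\alpha W)p_e,\\
\dot\beta&=W\beta+[k_1I+\kappa W+\alpha(W^2-\dot W)]p_e.
\end{align*}
Substitute the second into the third.
The terms in $W^2$ and $\dot W$ cancel, leaving \eqref{eq:error}.
The first two equations define a block triangular change of coordinates with orthogonal diagonal blocks, whose other blocks are bounded when $W$ is.
\end{proof}

Define polynomials in $\mu=\nu^2$ by
\begin{gather*}
f_\chi(\mu)=|\chi(i\nu)|^2,\qquad f_n(\mu)=|n(i\nu)|^2,\\
r(\mu)=\operatorname{Re}\big[\chi(i\nu)\overline{n(i\nu)}\big].
\end{gather*}
Here $f_\chi$ is a monic cubic that is positive on $\R_+$, and $f_n$ and $r$ have degree at most two.
Note that $r(0)=k_1n(0)$ vanishes exactly when $f_n(0)$ does.
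For $(\theta,\mu)\in[0,1]\times\R_+$ and a polynomial $f$, write $\avg f=(1-\theta)f(0)+\theta f(\mu)$.
Define $\omega_*\ge0$ by
\begin{equation}
\label{eq:limit}
\omega_*^2=\inf_{\theta,\mu}\left\{\frac{\avg{f_\chi}}{\avg{f_n}}\;:\;\avg r=0,\ \avg{f_n}>0\right\},
\end{equation}
with $\omega_*=\infty$ if no pair is feasible.
The next theorem identifies $\omega_*$ as the speed limit.

\begin{theorem}
\label{thm:limit}
Consider \eqref{eq:family} with $\chi$ Hurwitz.
\begin{enumerate}
\item[(i)] For each $0\le\bar\omega<\omega_*$ there are a $3\times3$ matrix $P\succ0$ and $\lambda>0$ such that the $\xi$ dynamics are contracting with rate $\lambda$ in the metric $P\otimes I$ on every motion of speed at most $\bar\omega$.
\item[(ii)] If $\omega_*<\infty$, there are a coning motion of speed $\omega_*$ and an initial error for which $\|p_e\|\equiv1$.
\item[(iii)] If $r$ takes both signs on $\R_+$, then $\omega_*<\infty$. Moreover, for each $\bar\omega>\omega_*$, some coning motion of speed less than $\bar\omega$ admits an exponentially growing $p_e$.
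\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $q=f_\chi-\bar\omega^2f_n$, a monic cubic.
By \eqref{eq:limit} and the positivity of $f_\chi$,
\begin{equation}
\label{eq:implication}
\avg r=0\ \Longrightarrow\ \avg q>0.
\end{equation}
We claim that there is $\eta\in\R$ with
\begin{equation}
\label{eq:multiplier}
q(\mu)+\eta\,r(\mu)>0\quad\text{for all }\mu\ge0.
\end{equation}
By \eqref{eq:implication} with $\theta=1$, $r$ has no zero on the compact set $\{\mu\ge0:q(\mu)\le0\}$.
So if $r\ge0$ or $r\le0$ throughout $\R_+$, any sufficiently large $\eta$ of the same sign works.

Otherwise, the finite concave function $\Lambda(\eta)=\min_{\R_+}(q+\eta r)$ tends to $-\infty$ as $|\eta|\to\infty$, and so has a maximizer $\eta_0$.
A cubic has at most one local minimum, so $q+\eta_0r$ has at most one positive minimizer on $\R_+$.
For $\eta$ near $\eta_0$, every minimizer of $q+\eta r$ is near a minimizer of $q+\eta_0r$.
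If $r$ were positive at all of the latter, a small increase of $\eta$ would therefore increase $\Lambda$.
If it were negative at all of them, a small decrease would do so.
Hence some average $\avg\cdot$ supported on these minimizers has $\avg r=0$.
Then $\Lambda(\eta_0)=\avg q>0$, which proves \eqref{eq:multiplier}.

Let $(A_c,B_c,C_c)$ be the companion realization of $n/\chi$.
Each spatial component of \eqref{eq:error} is a copy of this realization, with output $z=n(D)p_e$ and input $u=w\times z$.
For a single component, consider the quadratic form $\bar\omega^2z^2-u^2-\eta uz$.
Its frequency function is
\[
\bar\omega^2\Big|\frac{n(i\nu)}{\chi(i\nu)}\Big|^2-1-\eta\operatorname{Re}\frac{n(i\nu)}{\chi(i\nu)}
=-\frac{q+\eta r}{f_\chi}(\nu^2),
\]
which is negative and tends to $-1$ at infinity.
The Kalman--Yakubovich--Popov lemma (see the Appendix) gives a symmetric $P$ and $\eps>0$ such that, after summing over components, $V=\xi^\top(P\otimes I)\xi$ satisfies
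\[
\dot V+\bar\omega^2\|z\|^2-\|u\|^2-\eta\,u^\top z\le-\eps\|\xi\|^2
\]
for every input $u$.
Taking $u=0$ gives $A_c^\top P+PA_c\prec0$, so $P\succ0$ because $A_c$ is Hurwitz.
Taking $u=w\times z$ gives $u^\top z=0$ and $\|u\|\le\bar\omega\|z\|$, so $\dot V\le-\eps\|\xi\|^2$.

(ii) We first check that the infimum is attained.
Take a minimizing sequence whose quotients are at most $c$.
Along it,
\begin{equation}
\label{eq:denominator}
\avg{f_n}\ge c^{-1}\min\nolimits_{\R_+}f_\chi>0.
\end{equation}
Suppose $\mu\to\infty$ along a subsequence.
From $\theta\,(f_\chi-cf_n)(\mu)\le cf_n(0)$ we get $\theta=O(\mu^{-3})$.
Thus $\avg r\to r(0)$ and $\avg{f_n}\to f_n(0)$.
The constraint forces $r(0)=0$, hence $f_n(0)=0$, contradicting \eqref{eq:denominator}.
The sequence is therefore bounded, and its limit points are feasible by \eqref{eq:denominator}.

Identify $\R^3$ with $\mathbb C\times\R$.
Given $(\theta,\mu)$ and $\sigma\ge0$, let $\nu=\sqrt\mu$, let $Q(t)$ be the rotation by $\nu t$ about the third axis, and set
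\[
p_e(t)=e^{\sigma t}\big(\sqrt\theta\,e^{i\nu t},\ \sqrt{1-\theta}\big).
\]
Then $n(D)p_e=e^{\sigma t}Qz_0$ and $\chi(D)p_e=e^{\sigma t}Qu_0$, where
\begin{align*}
z_0&=\big(\sqrt\theta\,n(\sigma+i\nu),\ \sqrt{1-\theta}\,n(\sigma)\big),\\
u_0&=\big(\sqrt\theta\,\chi(\sigma+i\nu),\ \sqrt{1-\theta}\,\chi(\sigma)\big).
\end{align*}
If $z_0\ne0$ and $z_0^\top u_0=0$, then $p_e$ solves \eqref{eq:error} with
\begin{equation}
\label{eq:coning}
w(t)=Q(t)\,\frac{z_0\times u_0}{\|z_0\|^2}.
\end{equation}
Solving $\dot R=WR$ gives a coning motion of speed $\|u_0\|/\|z_0\|$, which is a steady spin when $\theta=1$.
At $\sigma=0$ we have $z_0^\top u_0=\avg r$, $\|z_0\|^2=\avg{f_n}$, and $\|u_0\|^2=\avg{f_\chi}$.
A minimizer of \eqref{eq:limit} now gives (ii).

(iii) If $r(0)\ne0$, any $\mu$ with $r(0)r(\mu)<0$ is feasible with a suitable $\theta\in(0,1)$.
If $r(0)=0$, then $n(0)=0$, so $f_n>0$ on $(0,\infty)$ and a positive zero of $r$ is feasible with $\theta=1$.
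Hence $\omega_*<\infty$.

Let $(\theta,\mu)$ be a minimizer.
Both entries are positive, since otherwise $r(0)=0$ and $\avg{f_n}=f_n(0)=0$.
If $r(\mu)=0$, this zero is simple, because $r$ changes sign and has degree at most two.
If $r(\mu)\ne0$, then $\theta<1$ and $r(0)r(\mu)<0$.
Varying $\mu$ in the first case and $\theta$ in the second gives arbitrarily short segments through $(\theta,\mu)$ at whose ends $\avg r$ has opposite signs.
For small $\sigma>0$, $z_0^\top u_0$ also has opposite signs at the ends, so it vanishes on the segment.
By continuity, \eqref{eq:coning} then has speed arbitrarily close to $\omega_*$, while $\|p_e\|=e^{\sigma t}$.
\end{proof}

Thus no more general metric or Lyapunov function can certify a higher speed than $P\otimes I$.
For the designs of interest the limit is explicit.

\begin{corollary}
\label{cor:formulas}
Consider \eqref{eq:family} with $\chi$ Hurwitz, and let $m=\Delta/\sqrt{k_2}$.
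\begin{enumerate}
\item[(a)] Without anticipation, i.e., for $\alpha=\kappa=0$,
\[
\omega_*=\begin{cases}m/k_3,& m\le k_3^2,\\[2pt] \sqrt{2m-k_3^2},& m>k_3^2.\end{cases}
\]
The error converges on every steady spin of speed below $m/k_3$, which exceeds $\omega_*$ in the second case.
\item[(b)] For the weights $(\alpha,\kappa)=(k_3,k_2)$ of \cite{lopez},
\[
\omega_*=\Delta/\sqrt{k_1k_3}.
\]
\item[(c)] For $\alpha=0$, $\omega_*=\infty$ if and only if $k_1/k_3\le\kappa\le k_2$.
\item[(d)] Let $-\ell$ be a real root of $\chi$ and $(\alpha,\kappa)=(\ell,\,k_2-k_1/\ell)$. If all roots of $\chi$ have real part below $-\lambda$, then $x_e=O(e^{-\lambda t})$ on every motion of finite speed.
\end{enumerate}
Theorem~\ref{thm:limit}(iii) applies in cases (a) and (b).
\end{corollary}

\begin{proof}
(a) Here $r=k_1(k_2-\mu)$, so the feasible pairs are $\theta=k_2/\mu$ with $\mu\ge k_2$.
With $y=\mu-k_2+k_3^2$, expansion gives
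\[
\avg{f_n}=k_2y,\qquad \avg{f_\chi}=k_2y(y-k_3^2)+\Delta^2.
\]
The quotient is $y-k_3^2+m^2/y$.
Its minimum over $y\ge k_3^2$ is at $y=\max(m,k_3^2)$, which gives the formula.
On a steady spin of speed $\rho$, the characteristic polynomial of \eqref{eq:error} has the factors $\chi$ and $\chi\pm i\rho n$.
A root $i\nu$ requires $r(\nu^2)=0$, hence $\nu^2=k_2$ and $\rho=m/k_3$.
By continuity the factors are Hurwitz for all smaller $\rho$.
Finally, $m^2/k_3^2-(2m-k_3^2)=(m/k_3-k_3)^2$.

(b) Here $n=s^2$ and $r=\mu(k_3\mu-k_1)$, so feasibility means $\mu=k_1/k_3$ and $\theta>0$.
The quotient is least at $\theta=1$, where it equals $(k_2-\mu)^2/\mu=\Delta^2/(k_1k_3)$.

(c) Here $r=k_1(k_2-\kappa)+(k_3\kappa-k_1)\mu$.
Outside the stated interval $r$ takes both signs.
Inside it, $r(0)\ge0$ and $r>0$ on $(0,\infty)$.
Then $\avg r=0$ requires $r(0)=0$ and all the weight at zero, so $\avg{f_n}=0$ and no pair is feasible.

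(d) Here $\chi=(s+\ell)n$, so $z=n(D)p_e$ satisfies $\dot z=(W-\ell I)z$.
Hence $\|z(t)\|=e^{-\ell t}\|z(0)\|$.
The time-invariant equation $n(D)p_e=z$ and Lemma~\ref{lem:error} give the claim.
\end{proof}

\begin{remark}
Part (b) shows that \cite[Thm.~3]{lopez} does not hold for all motions.
Neither does \cite[Thm.~4]{lopez}, since the orientation observer there remains exact when it is initialized exactly.
In the notation of that paper, the canonical-form observer contains the injection $-\sigma(t)y$, so its gain in the original coordinates is $\Upsilon^{-1}(K_o-\sigma)$ rather than $\Upsilon^{-1}K_o$.
Parts (c) and (d) give two repairs.
In particular, keeping the term $k_2\Omega$ and deleting the other anticipation terms removes the speed limit.
\end{remark}

The guarantee below the limit carries over to a hierarchy in which the rotation is estimated.

\begin{corollary}
\label{cor:hierarchy}
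Let the motion have finite speed less than $\omega_*$ and let $a_m$ be bounded.
Implement \eqref{eq:family} with continuous estimates such that $\hat R-R\to0$ and $\hat\omega-\omega\to0$.
If $\alpha\ne0$, assume also that $\hat\omega$ is $C^1$, $\dot\omega$ is bounded, and $\dot{\hat\omega}-\dot\omega\to0$.
Then $x_e\to0$.
\end{corollary}

\begin{proof}
The substitution perturbs the error matrix by a term that tends to zero.
It also adds the vanishing input $(R-\hat R)(a_m-b)$ to $\dot v_e$.
With $V$ as in Theorem~\ref{thm:limit}(i), we get $\dot V\le-(2\lambda-o(1))V+o(1)\sqrt V$, so $V\to0$.
\end{proof}

\subsection{Necessity of Angular Velocity}
\label{sub:velocity}

Corollary~\ref{cor:formulas}(a) leaves open whether matrix gains, nonlinear dependence on $R$, or added filter states could replace anticipation.
For a scheduled observer, $\tilde x=(x_e,\zeta)\in\R^N$ satisfies $\dot{\tilde x}=F(R,\omega)\tilde x$ with $F$ continuous.
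Let $E_p,E_v,E_b\in\R^{N\times3}$ be the coordinate inclusions of $p_e,v_e,b_e$, and let $E=[\,E_p~E_v~E_b\,]$.
The correction has no access to $v_e$ or $b_e$, so
\begin{equation}
\label{eq:columns}
F(R,\omega)E_v=E_p,\qquad F(R,\omega)E_b=-E_vR.
\end{equation}
This is the only structure we use.

A \emph{path} $\gamma$ is a continuous curve in $\SO$ made of finitely many steady spins of finite duration.
Rests and the path of duration zero are allowed.
Let $\Phi_\gamma$ be the transition matrix of $\tilde x$ along $\gamma$.
Let $X_R\subseteq\R^N$ be spanned by the columns of $\Phi_\gamma E$, over all paths $\gamma$ ending at $R$.
In particular, $X_R$ contains the columns of $E$.
The following lemma adapts a standard trace argument for matrix semigroups; see, e.g., \cite{radjavi}.

\begin{lemma}
\label{lem:bounded}
For a universal scheduled observer there are a row vector $y$ and a constant $C$ such that
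\begin{equation}
\label{eq:bounded}
|y\,\Phi_\gamma\tilde x|\le C\|\tilde x\|
\end{equation}
for all $R\in\SO$, all paths $\gamma$ from $R$ to $I$, and all $\tilde x\in X_R$.
Moreover, $y\Phi_{\gamma_0}E_b\ne0$ for some path $\gamma_0$ ending at $I$.
\end{lemma}

\begin{proof}
A path $\gamma$ from $R$ to $R'$ has $\Phi_\gamma X_R\subseteq X_{R'}$.
Since $\Phi_\gamma$ is invertible and there is also a path from $R'$ to $R$, equality holds.

Call a path from $I$ to $I$ a loop.
Reparametrize each segment of a loop by a sequence of smooth time changes that are constant near its ends, with slopes in $[0,2]$ tending to one almost everywhere.
Repeating the resulting curves gives periodic motions, whose transition matrices over a period have spectral radius less than one.
Along them $F$ converges in $L^1$ by dominated convergence, so these matrices converge to $\Phi_\gamma$.
Thus $\Phi_\gamma$ has spectral radius at most one for every loop.

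Let $\mathcal S$ consist of the restrictions of these loop matrices to $X_I$.
It is closed under products, contains the identity, and has $|\tr Z|\le N$ for all $Z\in\mathcal S$.
Choose $Z_1,\dots,Z_l\in\mathcal S$ spanning the algebra $\mathcal A=\operatorname{span}\mathcal S$, and define
\[
\mathcal T(Z)=(\tr ZZ_1,\dots,\tr ZZ_l),\qquad Z\in\mathcal A.
\]
The kernel of $\mathcal T$ is an ideal of $\mathcal A$.
Each $Z$ in it has $\tr Z^j=0$ for all $j\ge1$ and is therefore nilpotent.
By Engel's theorem (see the Appendix), applied to the transposes, there is a nonzero functional $y$ on $X_I$ with $yZ=0$ for all $Z\in\ker\mathcal T$.
So $yZ$ is a linear function of $\mathcal T(Z)$, and it is bounded on $\mathcal S$.
Extend $y$ to a row vector on $\R^N$.

For each $R$, let $\Psi_R$ be the transition matrix of a steady spin from $I$ to $R$ with duration one and speed at most $\pi$.
The matrices $\Psi_R^{-1}$ are uniformly bounded and map $X_R$ onto $X_I$.
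Since $\Phi_\gamma\Psi_R$ is a loop matrix, writing $y\Phi_\gamma\tilde x=y(\Phi_\gamma\Psi_R)\Psi_R^{-1}\tilde x$ proves \eqref{eq:bounded}.

Finally, suppose $y\Phi_\gamma E_b=0$ for all $\gamma$ ending at $I$.
Precede $\gamma$ by a rest of duration $t$ and differentiate at $t=0$.
By \eqref{eq:columns}, $y\Phi_\gamma E_v=0$ for all such $\gamma$.
Repeating this step gives $y\Phi_\gamma E_p=0$.
Then $y$ vanishes on $X_I$, a contradiction.
\end{proof}

\begin{theorem}
\label{thm:velocity}
No scheduled observer whose coefficients depend only on $R$ is universal.
\end{theorem}

\begin{proof}
Suppose $F=F(R)$ belongs to a universal observer.
We will find a functional with maximal sensitivity to the bias and then increase that sensitivity.

\emph{Step 1: A compact invariant set.}
Since $F$ is bounded, a turn between two given attitudes has a transition matrix that tends to the identity as its duration tends to zero.
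Hence $X_R=X$ is independent of $R$.
This space is invariant under each $e^{tF(R)}$, and we restrict all matrices and functionals to it.
Let $\mathcal K$ be the closure of $\{y\Phi_\gamma:\gamma\text{ ends at }I\}$, which is compact by Lemma~\ref{lem:bounded}.
Preceding $\gamma$ by a rest at $R$ and then a fast turn shows that $\mathcal Ke^{tF(R)}\subseteq\mathcal K$ for all $R$ and all $t\ge0$.

Let $\bar F$ be the mean of $F$ over the four diagonal rotation matrices.
By the Lie product formula, $\mathcal Ke^{t\bar F}\subseteq\mathcal K$ for $t\ge0$.
The four rotations sum to zero, so
\begin{equation}
\label{eq:mean}
\bar FE_v=E_p,\qquad \bar FE_b=0.
\end{equation}
Choose $h_*\in\mathcal K$ maximizing $\|hE_b\|$ over $h\in\mathcal K$.
By Lemma~\ref{lem:bounded}, $d_0\triangleq h_*E_b\ne0$.

\emph{Step 2: Variations of $h_*$.}
A \emph{test curve} is a finite product $h(\eps)=h_*M_1\cdots M_l$.
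Each factor is either $e^{\tau\bar F}$ or $e^{\eps\tau F(R)}$, with its own fixed $\tau\ge0$ and $R$.
Test curves are analytic in $\eps$ and lie in $\mathcal K$ for $\eps\ge0$.

Let $j\ge0$ be the least order of vanishing of $h(\eps)E_v$ at $\eps=0$, over all test curves.
It is finite.
Otherwise $h_*e^{tF(I)}E_v\equiv0$, so $h_*e^{tF(I)}E_b\equiv d_0$ by \eqref{eq:columns}, contradicting convergence at rest.

For any test curve $h$ and any $\tau\ge0$, the Taylor coefficients of $h(\eps)e^{\tau\bar F}E_v$ of order less than $j$ vanish.
Differentiating them at $\tau=0$ gives $hE_p=O(\eps^j)$.
Apply this to the test curves $he^{\eps sF(R)}$.
By joint analyticity the estimate is uniform for $s\in[0,\tau]$.
Integrating \eqref{eq:columns} twice in $s$ now gives
\begin{equation}
\label{eq:variation}
he^{\eps\tau F(R)}E_b=hE_b-\eps\tau\,hE_vR+O(\eps^{j+2}).
\end{equation}
Factors $e^{\tau\bar F}$ leave $hE_b$ unchanged by \eqref{eq:mean}.
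By induction on the number of factors, every test curve therefore has $hE_b=d_0+O(\eps^{j+1})$.

\emph{Step 3: Exceeding the maximum.}
Fix a test curve that attains the order $j$, and write
\begin{align*}
hE_b&=d_0+\eps^{j+1}d_1+O(\eps^{j+2}),\\
hE_v&=\eps^jd_2+O(\eps^{j+1}),\qquad d_2\ne0.
\end{align*}
Choose $R\in\SO$ with $d_2Rd_0^\top<0$, and then $\tau$ so large that $c\triangleq(d_1-\tau d_2R)d_0^\top>0$.
By \eqref{eq:variation},
\[
\|he^{\eps\tau F(R)}E_b\|^2=\|d_0\|^2+2c\,\eps^{j+1}+O(\eps^{j+2}).
\]
For small $\eps>0$ this contradicts the choice of $h_*$.
\end{proof}

\begin{remark}
The constant-gain translation observer of \cite{shanbhag} has coefficients depending only on $R$.
By Theorem~\ref{thm:velocity}, no scheduled observer with that property can dispense with a speed bound.
By Corollaries~\ref{cor:formulas}(c) and~\ref{cor:hierarchy}, one term $\kappa\Omega$ with a constant weight is enough.
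\end{remark}

\subsection{Necessity of Angular Acceleration}
\label{sub:acceleration}

The observers in Corollary~\ref{cor:formulas}(c) with $\omega_*=\infty$ are universal and do not use $\dot\omega$.
Those in Corollary~\ref{cor:formulas}(d) use $\dot\omega$ and have a rate independent of speed.
No scheduled observer has both advantages.

\begin{theorem}
\label{thm:acceleration}
For every universal scheduled observer there are $R_0\in\SO$, a unit vector $a$, and a constant $C'$ such that, for all sufficiently large $\rho$, its decay rate on the steady spin $R(t)=R_0e^{\rho t[a]_\times}$ is at most $C'/\rho$.
\end{theorem}

\begin{proof}
Take $y$, $C$, and $\gamma_0$ from Lemma~\ref{lem:bounded}.
Let $R_0$ be the starting point of $\gamma_0$ and let $y_0=y\Phi_{\gamma_0}$.
Choose a unit vector $d$ with $c\triangleq y_0E_bd>0$ and a unit vector $a\perp d$.
On the stated spin, $\beta=Rd$ satisfies $\|\dot\beta\|=\rho$ and $\ddot\beta=-\rho^2\beta$.

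Let $\Phi(\cdot,\cdot)$ be the transition matrix on this spin, let $T$ be a positive multiple of $2\pi/\rho$, and put $h(t)=y_0\Phi(T,t)$ for $0\le t\le T$.
Since $R(T)=R_0$, Lemma~\ref{lem:bounded} gives $\|hE\|\le C$.
From $\dot h=-hF$ and \eqref{eq:columns},
\[
\frac{d}{dt}\Big(hE_bd+\rho^{-2}hE_v\dot\beta\Big)=-\rho^{-2}hE_p\dot\beta.
\]
Integration over $[0,T]$ yields
\begin{equation}
\label{eq:slow}
|y_0\Phi(T,0)E_bd-c|\le C(2+T)/\rho.
\end{equation}

It remains to turn this finite-time estimate into a spectral bound.
Let $\lambda>0$ be the decay rate on the spin.
Choose $T$ to be the least multiple of $2\pi/\rho$ with $\lambda T\ge\ln2$.
Then $Z=\Phi(T,0)$ has spectral radius at most $1/2$.
Its characteristic polynomial $\psi(s)=\sum_{j=0}^N\psi_js^j$ therefore satisfies
\[
|\psi(1)|\ge2^{-N},\qquad \textstyle\sum_j|\psi_j|\le(3/2)^N.
\]
By the Cayley--Hamilton theorem,
\[
c\,\psi(1)=\textstyle\sum_j\psi_j\,(c-y_0Z^jE_bd).
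\]
Since $Z^j=\Phi(jT,0)$, we can apply \eqref{eq:slow} to each term and obtain
\[
c\rho\le3^NC(2+NT)\le3^NC\Big(2+\frac{2\pi N}{\rho}+\frac{N\ln2}{\lambda}\Big).
\]
The constants $c$, $C$, and $N$ do not depend on $\rho$, so $\lambda=O(1/\rho)$.
\end{proof}

In particular, suppose a scheduled observer keeps its decay rate above a fixed positive number on all steady spins, as frozen-time pole placement at fixed locations would.
Then it fails to converge on some periodic motion.
This applies to the observer of Corollary~\ref{cor:formulas}(d) with $\dot\Omega$ deleted.
The order $1/\rho$ cannot be improved, even among observers without filter states.

\begin{proposition}
\label{prop:sharp}
Let $\delta=1/(1+\|\omega\|)$.
The scheduled observer
\begin{align*}
\dot{\hat p}&=\hat v+[(1+\delta)I-W]p_e\\
\dot{\hat v}&=R(a_m-\hat b)-g+[(2+\delta)I-W]p_e\\
\dot{\hat b}&=-\delta R^\top p_e
\end{align*}
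has $x_e\to0$ on every motion of finite speed.
Its decay rate on steady spins of speed $\rho$ is $(\tfrac12+o(1))/\rho$ as $\rho\to\infty$.
\end{proposition}

\begin{proof}
The variables $z_1=p_e$, $z_2=v_e-p_e$, and $z_3=Rb_e+p_e$ satisfy
\begin{gather*}
\dot z_1=(W-\delta I)z_1+z_2,\qquad \dot z_2=-z_1-z_2-z_3,\\
\dot z_3=Wz_3+z_2.
\end{gather*}
Hence $\tfrac12\tfrac{d}{dt}\sum_i\|z_i\|^2=-\delta\|z_1\|^2-\|z_2\|^2$.
At finite speed, $\delta$ is bounded away from zero and all $z_i$ and $\dot z_i$ are bounded.
Barbalat's lemma gives $z_1,z_2\to0$.
Since $\ddot z_2$ is bounded, it also gives $\dot z_2\to0$, so $z_3\to0$.

On a steady spin the system splits along the spin axis and the plane normal to it.
Along the axis, the characteristic polynomial is $s^3+(1+\delta)s^2+(2+\delta)s+\delta$.
One root is $-\delta/2+O(\delta^2)$, and the others tend to the roots of $s^2+s+2$.
On the plane, identified with $\mathbb C$, the characteristic polynomial is
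\[
(s-i\rho)\big[(s+1)(s-i\rho+\delta)+2\big]+\delta.
\]
Substitute $s=i\rho+z/\rho$ and multiply by $\rho$.
The result converges locally uniformly to $iz^2+(2+i)z+1$, whose roots are $-\tfrac12+i(1\pm\tfrac{\sqrt3}{2})$.
So two roots $s$ have real part $(-\tfrac12+o(1))/\rho$.
The three roots sum to $2i\rho-1-\delta$, so the third tends to $-1$.
\end{proof}

\section{NUMERICAL RESULTS}
\label{sec:results}

Table~\ref{table:limits} evaluates Corollary~\ref{cor:formulas}; no simulation is involved.
The first four rows use the gains of \cite{lopez}, for which $\chi=(s+4)^3$.
The published anticipation terms exactly triple the speed limit.
At that limit, with $\nu=4/\sqrt3$, the pair
\[
w=(0,\,0,\,-32/\sqrt3),\qquad p_e=(\cos\nu t,\,\sin\nu t,\,0)
\]
solves \eqref{eq:error}.
The simulation in \cite{lopez} has $\|\omega\|\le\sqrt6$~rad/s, so the convergence reported there is consistent with our result.

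\begin{table}[t]
\centering
\footnotesize
\renewcommand{\arraystretch}{1.3}
\caption{Exact speed limits.}
\label{table:limits}
\begin{tabular}{|c|c|c|c|}
\hline
$(k_1,k_2,k_3)$ & $(\alpha,\kappa)$ & $\omega_*$ (rad/s) & Critical motion\\
\hline
$(64,48,12)$ & $(0,0)$ & $32/(3\sqrt3)\approx6.16$ & spin\\
$(64,48,12)$ & $(12,48)$ & $32/\sqrt3\approx18.48$ & spin\\
$(64,48,12)$ & $(0,48)$ & $\infty$ & none\\
$(64,48,12)$ & $(4,32)$ & $\infty$ & none\\
$(2,40,10)$ & $(0,0)$ & $39.8/\sqrt{40}\approx6.29$ & spin\\
$(6,36,1)$ & $(0,0)$ & $3$ & coning\\
\hline
\end{tabular}
\end{table}

The fifth row uses the example gains in \cite[Lemma~1]{shanbhag}.
The matrix inequality there has the diagonal entry $2k_1^2-\bar\omega^2$ in our notation, so it cannot certify speeds above $2\sqrt2\approx2.83$~rad/s.
The exact limit is more than twice that.

The last row shows why testing steady spins is not enough.
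Every steady spin below $5$~rad/s gives convergence.
However, with $\nu=\sqrt{40}$ and $Q(t)$ the rotation by $\nu t$ about the third axis,
\[
w=Q(t)\,(\nu/4,\,-2,\,\nu/4),\qquad p_e=Q(t)\,(3,\,0,\,1)
\]
solves \eqref{eq:error} with $\|w\|=3$.
Indeed, $n(D)p_e=Q\,(-12,\,3\nu,\,36)$ and $\chi(D)p_e=Q\,(-102,\,-12\nu,\,6)$.

\section{DISCUSSION}
\label{sec:discussion}

The two kinds of anticipation have different roles.
A scheduled observer needs angular velocity in order to converge on all periodic motions.
Angular velocity does not also allow a speed-independent rate, whereas adding angular acceleration does.
Within the family \eqref{eq:family}, the weights of these terms determine the speed limit through \eqref{eq:limit}.

The necessity theorems concern coefficients that depend on the current $(R,\omega)$.
They do not cover gains computed from the history of the rotation, such as Riccati gains, filtered regressors, or a filtered derivative of the gyroscope signal.
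Also, Proposition~\ref{prop:sharp} establishes sharpness on steady spins only.
We have not determined the best rate that a universal scheduled observer can guarantee over all motions of a given speed.
Exact limits under sampled pose measurements are another natural next step.

\section*{Appendix}

\subsection*{A. Kalman--Yakubovich--Popov Lemma}
We use the strict form of the lemma \cite{rantzer}.
Let $A$ and $B$ be real, with $A$ having no imaginary eigenvalues and $B$ a single column.
Let $\Pi$ be real and symmetric, and put $\phi(\nu)=((i\nu-A)^{-1}B,\,1)$.
If $\phi(\nu)^*\Pi\phi(\nu)<0$ for all $\nu\in\R\cup\{\infty\}$, then there is a real symmetric $P$ with
\[
\begin{bmatrix}A^\top P+PA&PB\\B^\top P&0\end{bmatrix}+\Pi\prec0.
\]

\subsection*{B. Engel's Theorem}
Let a linear space of nilpotent operators on a nonzero finite-dimensional vector space be closed under commutators.
Then its members have a common nonzero null vector \cite[Sec.~3.3]{humphreys}.

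\end{document}
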